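\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Ar}{\sqrt{A}}
\newcommand{\He}{\mathcal{H}}

\begin{document}

\title{A short proof of small-data well-posedness and exponential stability for evolution equations with a delayed source: frictional and viscoelastic cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chellaoua, Boukhatem and Pignotti on second-order evolution equations with frictional or viscoelastic damping, a delay feedback and a delayed nonlinear source. The undelayed linear part is assumed exponentially stable, the feedback is small in time average, and the Lipschitz constants of the sources tend to zero near the origin. The conclusion is that small initial data have unique global solutions with exponentially decaying energy. The proof is one induction on the Picard iterates, carried out on the whole half-line: the series that makes them converge sums to the decay estimate. It needs no local existence theorem, continuation argument, Gronwall inequality or energy identity. It also removes one hypothesis on the feedback coefficient and gives, for small enough data, any energy decay rate below twice the original one.
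\end{abstract}

\section{Introduction}

Throughout the paper, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $A$ is self-adjoint and strictly positive on $H$, so that $D(\Ar)$ is a Hilbert space for the norm $\|\Ar\,\cdot\|$. Given a delay $\tau>0$, the first system we study is
\begin{equation}\label{p}
\left\{
\begin{aligned}
&u_{tt}(t)+Au(t)+CC^*u_t(t)+\alpha(t)BB^*u_t(t-\tau)\\
&\hspace{4cm}=\nabla\psi_1(u(t))+\nabla\psi_2(u(t-\tau)), && t>0,\\
&u(t)=f_0(t),\qquad u_t(t)=g_0(t), && t\in[-\tau,0].
\end{aligned}
\right.
\end{equation}
Here $\alpha\in L^1_{loc}([0,+\infty))$, the operators $B:H\to H$ and $C:W\to H$ are bounded, and $W$ is another real Hilbert space. We write $b=\|BB^*\|$. The damping is required to be observable: for some $T,c>0$, all solutions of $u_{tt}+Au+CC^*u_t=0$ satisfy
\begin{equation}\label{OI}
\int_0^T\|C^*u_t(t)\|_W^2\,dt\ge c\bigl(\|\Ar u(0)\|^2+\|u_t(0)\|^2\bigr).
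\end{equation}

The functionals $\psi_1,\psi_2:D(\Ar)\to\mathbb R$ are G\^ateaux differentiable and satisfy the hypotheses of \cite{CBP}, which are modelled on \cite{ACS}.

\medskip
\textbf{(A1)} Each derivative $D\psi_i(u)$ is continuous for the norm of $H$. The vector of $H$ representing it is denoted by $\nabla\psi_i(u)$.

\textbf{(A2)} There are constants $L(R)$, $R>0$, with $L(R)\to0$ as $R\to0$, such that
\[
\|\nabla\psi_i(u)-\nabla\psi_i(v)\|\le L(R)\|\Ar(u-v)\|
\quad\text{whenever } \|\Ar u\|,\|\Ar v\|\le R.
\]

\textbf{(A3)} $\psi_i(0)=0$ and $\nabla\psi_i(0)=0$. Moreover, for some continuous and strictly increasing $h_1$,
\[
|\langle\nabla\psi_1(u),u\rangle|\le h_1(\|\Ar u\|)\|\Ar u\|^2,\qquad u\in D(\Ar).
\]

In the second system, the dissipation comes from memory:
\begin{equation}\label{vp}
\left\{
\begin{aligned}
&u_{tt}(t)+Au(t)-\int_0^{+\infty}k(s)Au(t-s)\,ds+\alpha(t)BB^*u_t(t-\tau)\\
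&\hspace{4cm}=\nabla\psi_1(u(t))+\nabla\psi_2(u(t-\tau)),\qquad t>0,\\
&u(t)=f_0(t)\ \text{ for } t\le0,\qquad u_t(t)=g_0(t)\ \text{ for } t\in[-\tau,0].
\end{aligned}
\right.
\end{equation}
The kernel $k\in C^1(\mathbb R_+)\cap L^1(\mathbb R_+)$ is nonnegative and
\begin{equation}\label{kernel}
k(0)>0,\qquad \tilde k:=\int_0^{+\infty}k(s)\,ds<1,\qquad k'\le-\zeta k\ \text{ for some }\zeta>0.
\end{equation}

In either case, the undelayed linear part generates a semigroup whose norm is at most $Me^{-\omega t}$, for some $M\ge1$ and $\omega>0$. The delay feedback is measured against these constants: we ask that, for some $\gamma\ge0$ and $\omega'\in[0,\omega)$,
\begin{equation}\label{alpha}
Mbe^{\omega\tau}\int_0^t|\alpha(s+\tau)|\,ds\le\gamma+\omega't,\qquad t>0.
\end{equation}

Chellaoua, Boukhatem and Pignotti \cite[Theorems 2.6, 2.7, 3.6 and 3.7]{CBP} work under these assumptions and the further condition
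\begin{equation}\label{window}
\sup_{t\ge0}\int_t^{t+\tau}|\alpha(s)|\,ds<+\infty.
\end{equation}
They show that both systems have unique global solutions for small data, with energy $O(e^{-(\omega-\omega')t})$. Our aim is to give a short proof of this result. Theorems \ref{main} and \ref{vmain} below contain it. They dispense with \eqref{window} and allow any energy decay rate $\nu<2(\omega-\omega')$, the admissible size of the data depending on $\nu$.

It has long been known that delays can destroy stability \cite{DLP,NP06}. Nicaise and Pignotti \cite{NP15} used Duhamel's formula to show that exponential stability survives a small delay feedback. In \cite[Theorem 2.2]{NP18} they treated globally Lipschitz delayed nonlinearities by Gronwall's inequality. Condition \eqref{alpha} is due to Komornik and Pignotti \cite{KP}. The form of our decay estimate comes from these last two papers.

For locally Lipschitz sources, the Gronwall argument requires a solution that is already known to stay small. In \cite{KP,PP21,PP22,CP} this bound is obtained through energy estimates. The proof in \cite{CBP} follows the same line. It combines local existence, a conditional decay estimate, a growth bound for the energy, a lower bound for the energy proved by contradiction, and a restart on consecutive time intervals. One could shorten it by truncating the source, or by a first exit time argument like the one used in \cite[Theorem 3.2]{NP18} for self-adjoint generators. Both routes still need an existence theorem first and a decay argument afterwards.

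Here these two tasks are done by the same inequality. The differences of consecutive Picard iterates are bounded by a small multiple of $e^{-\omega t}P(t)^n/n!$, for an explicit nondecreasing function $P$. Condition \eqref{alpha} makes the sum $e^{P(t)-\omega t}$ of these functions decay. Hence the iterates stay in a small ball, converge on the whole half-line, and have a decaying limit. The tool itself is classical. It is the Picard--Lindel\"of majorant, and successive approximations are used in \cite{Bellman} for stability by the first approximation and in \cite{TW} for delay equations in Banach spaces. Our contribution is the observation that this tool alone yields the whole theorem of \cite{CBP}.

Section \ref{sec2} contains the induction and its application to \eqref{p}. System \eqref{vp} is treated in Section \ref{sec3}, and Section \ref{sec4} gives two examples.

\section{Abstract systems with frictional damping: system \eqref{p}}\label{sec2}

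Let $\He=D(\Ar)\times H$, with $\|(u,v)\|_\He^2=\|\Ar u\|^2+\|v\|^2$. With $U=(u,u_t)$ and $\Phi=(f_0,g_0)\in C([-\tau,0];\He)$, system \eqref{p} reads
\begin{equation}\label{abs}
\left\{
\begin{aligned}
&U_t(t)=\A U(t)+\alpha(t)\B U(t-\tau)+F(U(t),U(t-\tau)), && t>0,\\
&U(t)=\Phi(t), && t\in[-\tau,0],
\end{aligned}
\right.
\end{equation}
where
\begin{gather*}
\A(u,v)=(v,-Au-CC^*v),\qquad \B(u,v)=(0,-BB^*v),\\
F\bigl((u,v),(\tilde u,\tilde v)\bigr)=\bigl(0,\nabla\psi_1(u)+\nabla\psi_2(\tilde u)\bigr).
\end{gather*}
The operator $\A$, with domain $D(A)\times D(\Ar)$, is a bounded dissipative perturbation of a skew-adjoint operator. It therefore generates a contraction semigroup $S(t)$, see \cite{Pazy}. Along this semigroup, $\frac{d}{dt}\|U\|_\He^2=-2\|C^*u_t\|_W^2$, so \eqref{OI} gives $\|S(T)\|<1$. Thus, for some $M\ge1$ and $\omega>0$,
\begin{equation}\label{S}
\|S(t)\|_{\mathcal L(\He)}\le Me^{-\omega t},\qquad t\ge0.
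\end{equation}
Clearly $\|\B\|_{\mathcal L(\He)}\le b$. By (A2) and (A3), the following properties hold with $\ell=L$:
\begin{itemize}
\item[(F1)] $F(0,0)=0$;
\item[(F2)] for each $R>0$ and all $X,Y,X',Y'\in\He$ of norm at most $R$,
\[
\|F(X,Y)-F(X',Y')\|_\He\le\ell(R)\bigl(\|X-X'\|_\He+\|Y-Y'\|_\He\bigr).
\]
\end{itemize}

For a continuous function $U$ on $[-\tau,T]$ or on $[-\tau,+\infty)$, set $\Gamma U=\Phi$ on $[-\tau,0]$ and
\[
\Gamma U(t)=S(t)\Phi(0)+\int_0^tS(t-s)\bigl[\alpha(s)\B U(s-\tau)+F(U(s),U(s-\tau))\bigr]ds,\qquad t>0.
\]
The bracket is locally integrable, so $\Gamma U$ is continuous. As in \cite{CBP}, a \emph{solution} is a continuous function satisfying Duhamel's formula $U=\Gamma U$, and $u_t$ stands for its second component. We write $\|\Phi\|_\infty=\max_{[-\tau,0]}\|\Phi\|_\He$.

\subsection{Global existence and an exponential decay estimate}\label{core}

In this subsection $\He$ may be any Banach space. We use only a $C_0$-semigroup satisfying \eqref{S}, the bound $\|\B\|\le b$, and (F1)--(F2).

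Given $R>0$, put $P(t)=0$ for $t\le0$ and
\[
P(t)=M\int_0^t\bigl[be^{\omega\tau}|\alpha(s)|+(1+e^{\omega\tau})\ell(R)\bigr]ds\qquad\text{for }t>0.
\]
Then define
\[
m_0(t)=e^{-\omega t},\qquad m_n(t)=e^{-\omega t}\,\frac{P(t)^n}{n!}\quad(n\ge1).
\]

\begin{lemma}\label{step}
Let $U,V\in C([-\tau,T];\He)$ be bounded in norm by $R$, and let $K\ge0$. If $\|U-V\|_\He\le Km_n$ on $[-\tau,T]$, then $\|\Gamma U-\Gamma V\|_\He\le Km_{n+1}$ on $[-\tau,T]$.
\end{lemma}

\begin{proof}
On $[-\tau,0]$ we have $\Gamma U=\Gamma V$. Since $P$ is nonnegative and nondecreasing,
\begin{equation}\label{shift}
m_n(s-\tau)\le e^{\omega\tau}m_n(s).
\end{equation}
Hence, for $t>0$, \eqref{S} and (F2) give
\begin{align*}
\|\Gamma U(t)-\Gamma V(t)\|_\He
&\le KM\int_0^te^{-\omega(t-s)}\bigl[be^{\omega\tau}|\alpha(s)|+(1+e^{\omega\tau})\ell(R)\bigr]m_n(s)\,ds\\
&=Ke^{-\omega t}\int_0^tP'(s)\frac{P(s)^n}{n!}\,ds=Km_{n+1}(t).\qedhere
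\end{align*}
\end{proof}

Set $\gamma_0=\gamma+Mbe^{\omega\tau}\int_0^\tau|\alpha(s)|\,ds$ and $N=Me^{\gamma_0}\ge1$. Then \eqref{alpha} becomes
\begin{equation}\label{alpha0}
Mbe^{\omega\tau}\int_0^{t+\tau}|\alpha(s)|\,ds\le\gamma_0+\omega't,\qquad t\ge0.
\end{equation}

\begin{theorem}\label{abstract}
Assume \eqref{S}, {\rm(F1)}, {\rm(F2)} and \eqref{alpha}. Let $R>0$ be such that
\begin{equation}\label{mu}
\mu:=\omega-\omega'-M(1+e^{\omega\tau})\ell(R)>0.
\end{equation}
If $\Phi\in C([-\tau,0];\He)$ and $\delta:=\|\Phi\|_\infty\le R/N$, then \eqref{abs} has a unique global solution, and
\begin{equation}\label{decay}
\|U(t)\|_\He\le R,\qquad \|U(t)\|_\He\le N\delta e^{-\mu t},\qquad t\ge-\tau.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{alpha0} and \eqref{mu},
\begin{equation}\label{sum}
M\delta\sum_{n\ge0}m_n(t)=M\delta e^{P(t)-\omega t}\le N\delta e^{-\mu t}\le R,\qquad t\ge0.
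\end{equation}
Let $U^0=0$ and $U^{n+1}=\Gamma U^n$. We claim that, for every $n\ge0$,
\begin{equation}\label{ind}
U^n\text{ satisfies \eqref{decay}}\qquad\text{and}\qquad\|U^{n+1}-U^n\|_\He\le M\delta\,m_n\ \text{ on }[-\tau,+\infty).
\end{equation}
This is true for $n=0$, because $U^1$ equals $\Phi$ on $[-\tau,0]$ and, by (F1), $S(t)\Phi(0)$ for $t\ge0$. Suppose that it is true up to $n$. Then $U^{n+1}$ satisfies \eqref{decay}: for $t\le0$ because it equals $\Phi$, and for $t\ge0$ by adding up the differences in \eqref{ind} and using \eqref{sum}. So Lemma \ref{step} applies to $U^{n+1}$ and $U^n$, and gives $\|U^{n+2}-U^{n+1}\|_\He\le M\delta\,m_{n+1}$. The claim follows.

The series $\sum m_n$ converges uniformly on bounded intervals, hence so does the sequence $U^n$. Its limit $U$ is continuous and satisfies \eqref{decay}. Dominated convergence in $U^{n+1}=\Gamma U^n$ gives $U=\Gamma U$.

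Finally, let $V$ be any solution on an interval $[-\tau,T]$. On this interval, $U$ and $V$ are bounded by some $R'$, and $\|U-V\|_\He\le Km_0$ for some $K$. Lemma \ref{step} requires no smallness of the radius. Applied repeatedly with $R'$ in place of $R$, it gives $\|U-V\|_\He\le Km_n\to0$. Thus $V=U$.
\end{proof}

\begin{remark}
The delay enters the proof only through \eqref{shift}, and $m_n(s-\theta)\le e^{\omega\tau}m_n(s)$ for every $\theta\in[0,\tau]$. Theorem \ref{abstract} therefore remains true, with the same constants, if $U(t-\tau)$ is replaced in \eqref{abs} by $U(t-\theta(t))$ for a measurable $\theta:[0,+\infty)\to[0,\tau]$. Continuous time-dependent delays in the feedback were treated in \cite{CP}.
\end{remark}

\subsection{Exponential decay of the energy for system \eqref{p}}

The energy introduced in \cite{CBP} is
\begin{equation}\label{E}
E(t)=\frac12\|U(t)\|_\He^2-\psi_1(u(t))+\frac12\int_{t-\tau}^t\Bigl[\|\nabla\psi_2(u(s))\|^2+|\alpha(s+\tau)|\,\|B^*u_t(s)\|^2\Bigr]ds.
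\end{equation}
We only need to bound it term by term.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, \eqref{S} and \eqref{alpha}, and let $0<\nu<2(\omega-\omega')$. There are $\rho,C_\rho,\tilde C>0$, with $L(C_\rho)<\frac{\omega-\omega'}{M(1+e^{\omega\tau})}$, such that the following holds. For every $\Phi\in C([-\tau,0];\He)$ with $\|\Phi\|_\infty<\rho$, problem \eqref{p} has a unique global solution, and
\begin{equation}\label{concl}
\|U(t)\|_\He\le C_\rho e^{-\nu t/2},\qquad |E(t)|\le\tilde C\|\Phi\|_\infty^2e^{-\nu t},\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Since $\ell(R)=L(R)\to0$, we can fix $R$ for which the number $\mu$ in \eqref{mu} exceeds $\nu/2$. Take $C_\rho=R$ and $\rho=R/N$. Theorem \ref{abstract} gives every assertion except the bound on $E$.

By (A2) and (A3), any $U=(u,v)$ with $\|U\|_\He\le R$ satisfies
\begin{equation}\label{terms}
\begin{gathered}
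|\psi_1(u)|\le\int_0^1|\langle\nabla\psi_1(ru),u\rangle|\,dr\le\frac12h_1(R)\|U\|_\He^2,\\
\|\nabla\psi_2(u)\|\le\ell(R)\|U\|_\He,\qquad\|B^*v\|^2\le b\|U\|_\He^2.
\end{gathered}
\end{equation}
Also, $b\int_{t-\tau}^t|\alpha(s+\tau)|\,ds\le\gamma_0+\omega't$ by \eqref{alpha0}. Inserting these bounds and \eqref{decay} in \eqref{E}, we find
\[
2|E(t)|\le\bigl[1+h_1(R)+\tau\ell(R)^2+\gamma_0+\omega't\bigr]N^2\|\Phi\|_\infty^2e^{-2\mu(t-\tau)}.
\]
Since $2\mu>\nu$, this proves \eqref{concl}.
\end{proof}

The choice $\nu=\omega-\omega'$ gives Theorems 2.6 and 2.7 of \cite{CBP}. Of the two smallness conditions imposed there on the data, only $\|\Phi\|_\infty<\rho$ has been used.

\section{Viscoelastic models: system \eqref{vp}}\label{sec3}

We use the history variable $\eta^t(s)=u(t)-u(t-s)$ of Dafermos \cite{Dafermos}. Put $\kappa=(1-\tilde k)^{1/2}$, and let $L^2_k$ be the space of $D(\Ar)$-valued functions on $(0,+\infty)$ that are square integrable with weight $k$. The state $U=(u,u_t,\eta^t)$ lies in $\hat\He=D(\Ar)\times H\times L_k^2$, where
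\[
\|(u,v,w)\|_{\hat\He}^2=\kappa^2\|\Ar u\|^2+\|v\|^2+\int_0^{+\infty}k(s)\|\Ar w(s)\|^2\,ds.
\]
System \eqref{vp} takes the form \eqref{abs}, with datum $\hat\Phi(t)=(f_0(t),g_0(t),\eta^0)$ and with
\begin{gather*}
\hat\A(u,v,w)=\Bigl(v,\ -A\Bigl[\kappa^2u+\int_0^{+\infty}k(s)w(s)\,ds\Bigr],\ v-w_s\Bigr),\\
\hat\B(u,v,w)=(0,-BB^*v,0),\\
\hat F\bigl((u,v,w),(\tilde u,\tilde v,\tilde w)\bigr)=\bigl(0,\nabla\psi_1(u)+\nabla\psi_2(\tilde u),0\bigr).
\end{gather*}
The domain of $\hat\A$ consists of the elements of $\hat\He$ for which $v\in D(\Ar)$, $w_s\in L^2_k$, $w(0)=0$, and the square bracket belongs to $D(A)$.

Under \eqref{kernel}, $\hat\A$ generates a $C_0$-semigroup $\hat S(t)$ on $\hat\He$ such that
\begin{equation}\label{vS}
\|\hat S(t)\|_{\mathcal L(\hat\He)}\le\hat Me^{-\hat\omega t},\qquad t\ge0,
\end{equation}
for some $\hat M\ge1$ and $\hat\omega>0$, see \cite{GMP,Pata}. This linear fact is also the starting point in \cite{CBP}, where the hypothesis on $\alpha$ is stated in terms of its constants. In this section, \eqref{alpha}, $\gamma_0$, $N$ and $\mu$ are understood with $\hat M,\hat\omega$ in place of $M,\omega$. The energy $\hat E$ of \cite{CBP} is given by \eqref{E} with the norm of $\hat\He$.

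\begin{theorem}\label{vmain}
Assume {\rm(A1)--(A3)}, \eqref{vS} and \eqref{alpha}, and let $0<\nu<2(\hat\omega-\omega')$. There are $\rho,C_\rho,\tilde C>0$, with $L(C_\rho)<\frac{\hat\omega-\omega'}{\hat M(1+e^{\hat\omega\tau})}$, such that the following holds. For every $\hat\Phi\in C([-\tau,0];\hat\He)$ with $\|\hat\Phi\|_\infty<\rho$, problem \eqref{vp} has a unique global solution, and
\[
\|U(t)\|_{\hat\He}\le C_\rho e^{-\nu t/2},\qquad|\hat E(t)|\le\tilde C\|\hat\Phi\|_\infty^2e^{-\nu t},\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
We have $\|\hat\B\|\le b$ and $\|\Ar u\|\le\kappa^{-1}\|U\|_{\hat\He}$. Hence $\hat F$ satisfies (F1) and (F2) with
\begin{equation}\label{vell}
\ell(R)=\kappa^{-1}L(R/\kappa),
\end{equation}
and \eqref{terms} holds in $\hat\He$ with $\kappa^{-2}h_1(R/\kappa)$ in place of $h_1(R)$. Both $\ell(R)$ and $L(R)$ tend to zero with $R$. So we can fix $R$ such that $\mu>\nu/2$ and $L(R)<\frac{\hat\omega-\omega'}{\hat M(1+e^{\hat\omega\tau})}$. With $C_\rho=R$ and $\rho=R/N$, Theorem \ref{abstract} gives the solution and its decay. The bound on $\hat E$ follows from \eqref{terms}, \eqref{alpha0} and \eqref{decay} exactly as in Theorem \ref{main}.
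\end{proof}

The choice $\nu=\hat\omega-\omega'$ gives Theorems 3.6 and 3.7 of \cite{CBP}. The same bound on $C_\rho$ holds with $\ell$ in place of $L$, since $\mu>0$.

\section{Examples}\label{sec4}

Both examples are adapted from \cite[Section 4]{CBP}.

\subsection{A beam with feedback pulses of growing strength}

On $(0,1)$, with clamped ends, consider
\[
u_{tt}+u_{xxxx}+u_t+\alpha(t)u_t(t-\tau)=|u|^{p-2}u+|u(t-\tau)|^{q-2}u(t-\tau),\qquad p,q>2.
\]
This is \eqref{p} with $H=L^2(0,1)$, $A=\partial_x^4$, $D(\Ar)=H_0^2(0,1)$ and $B=C=I$. The damping acts everywhere, so \eqref{S} holds. Since $H_0^2(0,1)$ embeds in $L^\infty(0,1)$, assumptions (A1)--(A3) hold with $L(R)=c(R^{p-2}+R^{q-2})$ and $h_1(r)=cr^{p-2}$, for some $c>0$. Take
\[
\alpha=\varepsilon\sum_{n\ge1}n\,\mathbf 1_{[n^2,\,n^2+\tau]},\qquad\varepsilon>0.
\]
Then $\int_0^t\alpha\le\varepsilon\tau\sum_{n\le\sqrt t}n\le\varepsilon\tau t$. If $\omega':=Me^{\omega\tau}\varepsilon\tau<\omega$, condition \eqref{alpha} holds with $\gamma=\omega'\tau$, and Theorem \ref{main} applies. Condition \eqref{window} fails, because $\int_{n^2}^{n^2+\tau}\alpha\ge\varepsilon\tau n$.

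\subsection{A viscoelastic wave equation with sine source}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain, let $\chi\subset\Omega$ be measurable, and let $k$ satisfy \eqref{kernel}. With Dirichlet boundary conditions and $a,\lambda\ge0$, consider
\[
u_{tt}-\Delta u+\int_0^{+\infty}k(s)\Delta u(t-s)\,ds+\alpha(t)\mathbf 1_\chi u_t(t-\tau)=a\sin u+u^3(t-\tau)-\lambda u(t-\tau).
\]
Let $c_P$ be the Poincar\'e constant of $\Omega$. By the embedding of $H_0^1(\Omega)$ in $L^6(\Omega)$, the Lipschitz bound in (A2) holds with $L(R)=c_P\max\{a,\lambda\}+cR^2$.

If $a=\lambda=0$ and \eqref{alpha} holds, Theorem \ref{vmain} applies. Otherwise the source has a nonzero linear part, and the requirement $L(R)\to0$ cannot be met. Theorem \ref{abstract}, however, needs only one radius satisfying \eqref{mu}. By \eqref{vell}, such a radius exists when
\[
\hat M(1+e^{\hat\omega\tau})\,c_P\max\{a,\lambda\}<\kappa\,(\hat\omega-\omega').
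\]
Under this restriction and \eqref{alpha}, small data have unique global solutions that decay exponentially in $\hat\He$.

\end{document}
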